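# Ranking through weighting: short proofs of Magri's reduction and convergence theorems

Claude

*Autonomous unpublished manuscript*

**Abstract** — Magri (2010) reduces the Ranking problem of Optimality Theory (OT) to the Weighting problem of Harmonic Grammar (HG) with nonnegative weights. He then uses the Perceptron convergence theorem to show that a cautious variant of the non-stochastic Gradual Learning Algorithm converges on OT-compatible data. This paper proves both results from the definitions, at their original strength. The reduction already had a short proof, and the saving there is modest. The substantial simplification concerns convergence. Once each weight is shifted by a suitable constant, every update lifts the lowest of the values it changes while preserving their sum, and this cannot go on forever. The proof needs no Perceptron, no auxiliary HG tableau, and no lemma excluding loops.

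## 1 Introduction

OT resolves conflicts among constraints by ranking them (Prince and Smolensky 2004), and HG by weighting them (Legendre et al. 1990). Weights make the algorithms of linear classification available, which has been counted as an advantage of HG. Magri (2010) replies with the two results in (1). The first is his main claim 2, together with its extensions, claims 3 and 5. The second is his main application, claim 12, which includes his claim 7.

(1) a. *Reduction.* Every OT tableau can be rewritten, row by row, as an HG tableau whose nonnegative solutions induce exactly the rankings that solve the OT tableau. If no row has more than one loser-preferring constraint, negative weights can be allowed too.

b. *Convergence.* On any OT-compatible tableau, the online learner with the cautious promotion/demotion rule, recalled in (7) below, makes finitely many updates.

After fixing notation in section 2, I treat (1a) in section 3. One direction only streamlines Magri's idea. The other replaces his appeal to a general OT-to-HG theorem with a single estimate.

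There is more to gain on (1b). The two earlier lines of argument that I know of have the ingredients in (2).[^1]

(2) a. Magri (2010) translates OT rows into HG rows that depend on the current weights. He shows that OT errors become HG errors and that the translated rows form a finite HG-compatible tableau. He then applies the Perceptron theorem, which rests on a norm estimate, a margin estimate and the Cauchy–Schwarz inequality.

b. Magri (2012) treats the same rule normalized to demote by 1. He bounds the weights from below, following Tesar and Smolensky (1998), and from above, because their sum is constant. Only finitely many weight vectors are then reachable. A separate argument about nonnegative combinations of update vectors shows that none is visited twice.

In section 4, I obtain (1b) from the constancy of the sum and the single observation (3).

(3) Add $nk$ to the weight of the $k$th constraint in a target ranking of the $n$ constraints. Then each update raises by at least 1 the minimum of the values that it changes.

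The Perceptron and both translation lemmas of (2a) disappear. So do the finite state space and the no-loop lemma of (2b). The complete argument is in subsection 4.3. The remaining subsections give two by-products, on which (1) does not depend. Proofs not given in the text are in the Appendix, and no proof relies on a cited result.

[^1]: My summary of the arguments of Magri (2012), here and in subsection 4.2, is from memory. Numbered claims attributed to Magri are those of the 2010 paper; see Magri (2013) for a later version.

## 2 The two frameworks

### 2.1 Rankings and weights

There are $n$ constraints $C_1,\dots,C_n$. An *OT row* marks each of them W (winner-preferring), L (loser-preferring) or E (even); see Prince (2002). For a given row, I write $W$ and $L$ for the sets of indices marked W and L, and put $w=|W|$. A *ranking* is a linear order $\gg$ on the constraints. It is *OT-compatible* with the row iff (4) holds.

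(4) There is an $h\in W$ such that $C_h\gg C_k$ for every $k\in L$.

An *HG row* is a vector $\overline{\mathbf a}\in\mathbb R^n$. A *weight vector* $\boldsymbol\theta\in\mathbb R^n$ is *HG-compatible* with it iff the *score* $\sum_k\theta_k\overline a_k$ is strictly positive.

In either framework, a *tableau* is a finite list of rows, and compatibility with a tableau means compatibility with all its rows. An OT tableau is called OT-compatible if some ranking is compatible with it. The *Ranking problem* asks for such a ranking. The *Weighting problem* asks for a nonnegative weight vector compatible with an HG tableau.

### 2.2 Passing from one framework to the other

Magri connects the two problems through the definitions in (5).

(5) a. The HG row *derived* from an OT row has $1$ in place of each W, $0$ in place of each E, and $-w$ in place of each L. Tableaux are derived row by row.

b. A ranking is *derived* from $\boldsymbol\theta$ iff $\theta_h>\theta_k$ always implies $C_h\gg C_k$. Ties may be broken in any way.

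## 3 Ranking reduces to weighting

Take the row [W, W, L, L]. Its derived row is $[1,1,-2,-2]$, whose score is
$$(\theta_1-\theta_3-\theta_4)+(\theta_2-\theta_3-\theta_4).$$
If the score is positive, so is one of the brackets. Hence one winner-preferrer outweighs both loser-preferrers together.

Magri groups terms in this way in his example (36), which has a single L, but proves the general case through a chain of estimates. The grouping works for every row, because (5a) gives the identity (6).

(6) $\displaystyle \sum_{k=1}^n\theta_k\overline a_k=\sum_{h\in W}\Big(\theta_h-\sum_{k\in L}\theta_k\Big)$

**Claim 1** *Let $\mathbf A$ be an OT tableau and $\overline{\mathbf A}$ its derived HG tableau.*

*(a) Let $\boldsymbol\theta$ be HG-compatible with $\overline{\mathbf A}$. Assume that $\boldsymbol\theta$ is nonnegative, or else that $\mathbf A$ has at most one L per row. Then every ranking derived from $\boldsymbol\theta$ is OT-compatible with $\mathbf A$.*

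*(b) Every ranking OT-compatible with $\mathbf A$ is derived from a positive weight vector HG-compatible with $\overline{\mathbf A}$.* ■

The proof is in Appendix A.1. Part (a) contains Magri's claims 2 and 5, and the two parts together give his claim 3. In particular, any algorithm for the Weighting problem solves the Ranking problem: apply it to $\overline{\mathbf A}$ and sort the weights it returns.

## 4 Online learning without the Perceptron

### 4.1 The cautious algorithm

The learner starts from an arbitrary $\boldsymbol\theta\in\mathbb R^n$. It receives rows of an OT-compatible tableau, in any order and with repetitions allowed. It updates $\boldsymbol\theta$ whenever some ranking derived from $\boldsymbol\theta$ is not OT-compatible with the current row.

A loser-preferrer $C_k$ is *undominated* iff $\theta_k\ge\theta_h$ for all $h\in W$. Let $\ell$ be the number of undominated loser-preferrers. The *cautious* rule, Magri's (79), is (7).

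(7) a. Add $\ell$ to the weight of each winner-preferrer.

b. Subtract $w$ from the weight of each undominated loser-preferrer.

All other weights stay as they are. An update adds $w\ell$ in total and subtracts $\ell w$, so it preserves the sum of the weights.

By (4), every row has a winner-preferrer. If $\ell=0$, the heaviest one strictly outweighs every loser-preferrer, and no update occurs. Hence every update has $\ell\ge1$ and $1\le w\le n-1$.

### 4.2 Earlier analyses

Tesar and Smolensky (1998) analyze learners that only demote. Their key observation is that a constraint is demoted only when it lies at least as high as one that outranks it in the target. Consequently, the $k$th constraint never sinks more than $k-1$ steps.

Boersma's (1997) Gradual Learning Algorithm (GLA) represents rankings numerically and also promotes. Pater (2008) shows that it can fail on OT-compatible data, with weights drifting upward. Magri (2012) extends Tesar and Smolensky's analysis to *calibrated* rules, which promote so little that the sum of the weights falls at each update. That short argument does not reach (7), where the sum never falls. This is why the further steps in (2b) are needed.

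Observation (9) below is Tesar and Smolensky's induction step with one unit of slack added. The point of this paper is that the slack makes those further steps unnecessary. The other device used, restricting attention to whatever moves infinitely often, is standard in the study of chip-firing games; see Björner et al. (1991) and Li and Propp (2021, section 4).

### 4.3 Convergence

Number the constraints so that $C_1\gg\dots\gg C_n$ is OT-compatible with the input tableau. Only the analysis uses this numbering. Define the *height* of $C_k$ as
$$x_k=\theta_k+nk,$$
and say that an update *moves* a constraint if it changes its weight.

To illustrate, (8) shows a complete run on the rows [W, L, W] and [E, W, L]. The weights go both up and down, but the lowest height among the moved constraints always goes up.

(8)

| row | weights | heights | lowest moved height |
|---|---|---|---|
| (start) | 0, 0, 0 | 3, 6, 9 | |
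| W L W | 1, −2, 1 | 4, 4, 10 | 3 → 4 |
| E W L | 1, −1, 0 | 4, 5, 9 | 4 → 5 |
| E W L | 1, 0, −1 | 4, 6, 8 | 5 → 6 |

The general fact is (9).

(9) If all the constraints moved by an update have height at least $m$ before it, they all have height at least $m+1$ after it.

*Proof of (9).* A promoted constraint gains $\ell\ge1$. If $C_k$ is demoted, (4) provides a winner-preferrer $C_h$ with $h<k$, which is moved too. Since $C_k$ is undominated, $\theta_k\ge\theta_h$. Thus $x_k\ge x_h+n\ge m+n$ before the update, and $C_k$ loses only $w\le n-1$. □

*Proof of convergence.* Suppose that a run has infinitely many updates. Let $S$ be the nonempty set of constraints moved infinitely often. From some time on, only members of $S$ move, so their average height is constant.

Take any such time, and let $m$ be the lowest height in $S$. By (9), no height in $S$ ever drops below $m$, and each member of $S$ has height at least $m+1$ from its next move onward. Every member does move again, so the lowest height in $S$ eventually becomes at least $m+1$. Repeating this reasoning takes the lowest height above the average, which is absurd. □

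This establishes (1b).

**Claim 2** *On an OT-compatible tableau, the online algorithm with the cautious rule (7) makes finitely many updates, for every initial weight vector and every sequence of rows.* ■

### 4.4 A more general view

The exact amounts in (7) played little role. As the proof never counts weight vectors, the amounts may even be real numbers that vary from one update to the next.

**Claim 3** *Fix $\varepsilon>0$ and $D\ge0$. Consider a run on an OT-compatible tableau in which each update raises every winner-preferrer by at least $\varepsilon$, lowers every undominated loser-preferrer by an amount in $[0,D]$, and changes nothing else. Then each weight is eventually constant or tends to $+\infty$. If the sum of the weights stays bounded above, there are finitely many updates.* ■

The proof is in Appendix A.2. With $\varepsilon=1/n$ and $D=1$, claim 3 gives convergence for the normalized rule of (2b), which promotes by $\ell/w$ and demotes by 1. With $\varepsilon=D=1$, it applies to the deterministic GLA in the form of Magri's (61). On OT-compatible data, that algorithm can therefore fail to converge only through upward drift, as in Pater's counterexample.

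### 4.5 Number of updates

One attraction of the Perceptron argument is that it yields bounds. Magri's claim 10 concerns *Pater's tableau of order $n$*. This has $n-1$ rows, and row $j$ has W in column $j$, L in column $j+1$, W in column $j+2$ if that column exists, and E elsewhere. His bound for it is $O(n^5)$. Bounds are also available without the Perceptron, and in this case the bound is better.

**Claim 4** *Starting from the null vector, the algorithm with rule (7) makes at most $n^{2n+1}$ updates on any OT-compatible tableau with $n$ constraints. It makes at most $n^2(n-1)^2/2$ updates on Pater's tableau of order $n\ge2$.* ■

The proof is in Appendix A.3.

## A Appendices

### A.1 Proof of claim 1

*Proof.* (a) Fix a row. The sum in (6) is positive, so it has a positive term: $\theta_h>\sum_{k\in L}\theta_k$ for some $h\in W$. Under either assumption, this gives $\theta_h>\theta_k$ for each $k\in L$. Hence every derived ranking satisfies (4).

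(b) Number the constraints so that the ranking is $C_1\gg\dots\gg C_n$. It is derived from the weights $\theta_k=n^{-2k}$. Fix a row and take $h$ as in (4). Each $k\in L$ has $\theta_k\le\theta_h/n^2$, and $w|L|<n^2$. So the score is at least $\theta_h-w|L|\,\theta_h/n^2>0$. □

The use of exponentially spaced weights in (b) is classical; see Prince and Smolensky (2004).

### A.2 Proof of claim 3

*Proof.* Number the constraints as in subsection 4.3 and use the heights $x_k=\theta_k+(D+\varepsilon)k$. Then (9) holds with $m+\varepsilon$ in place of $m+1$. Indeed, a promoted constraint gains at least $\varepsilon$. A demoted one starts at least $D+\varepsilon$ above some promoted one, and loses at most $D$.

If there are finitely many updates, there is nothing more to prove. Otherwise, the set $S$ of constraints moved infinitely often is nonempty, and from some time on only its members move. From then on, the lowest height in $S$ never falls, and it gains at least $\varepsilon$ over any period in which all members of $S$ move. Thus the weights in $S$ tend to $+\infty$, while the others are eventually constant. In particular, the sum of the weights is not bounded above. □

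### A.3 Proof of claim 4

*Proof.* Number the constraints as in subsection 4.3, and suppose that each row has at most $D$ winner-preferrers. Tesar and Smolensky's invariant takes the form (10).

(10) $\theta_k\ge-D(k-1)$ for every $k$, at all times.

This holds initially, and promotions preserve it. If $C_k$ is demoted, some $h<k$ has $\theta_k\ge\theta_h\ge-D(k-2)$ beforehand, and $C_k$ loses at most $D$. So demotions preserve it too.

Now let $\mathbf u\in[0,M]^n$ be such that every update increases $\sum_k u_k\theta_k$ by at least 1. Since $\sum_k\theta_k=0$ throughout, (10) shows that (11) holds after $T$ updates.

(11) $\displaystyle T\le\sum_k u_k\theta_k=\sum_k(M-u_k)(-\theta_k)\le MD\,\frac{n(n-1)}2$

For an arbitrary OT-compatible tableau, take $u_k=n^{2(n-k)}$. With $h$ as in (4), an update changes $\sum_k u_k\theta_k$ by an integer that is at least $u_h-w\ell\,u_h/n^2>0$. So (11) applies with $M=n^{2n-2}$ and $D=n$, and gives the first bound.

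For Pater's tableau, the column order is a compatible ranking. Take $u_k=(n-k)(n-k+1)/2$, which is the vector of Magri's (119) with the indices reversed. An update changes $\sum_k u_k\theta_k$ by $u_j-2u_{j+1}+u_{j+2}=1$ on row $j\le n-2$, and by $u_{n-1}-u_n=1$ on the last row. So (11) applies with $M=n(n-1)/2$ and $D=2$, and gives the second bound. □
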